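\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\TT}{\mathbb T}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{{\rm e}}

\begin{document}

\title{\bf On the overlap gap in the travelling salesman problem for nearly symmetric random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the travelling salesman problem for the $N\times N$ random matrices $d_{ij}=R_{ij}+\lambda R_{ji}$ of Esteve and Falceto, where the $R_{ij}$ are independent and, for instance, uniform or exponential. At $\lambda=0$ and $\lambda=1$ simple algorithms find asymptotically optimal tours. We prove that for every fixed $\lambda<1$ close enough to $1$, and $N\to\infty$, the problem behaves like a random energy model. The optimal tour is shorter than that of the symmetrised matrix by a relative amount $(1-\lambda)^{3/2}$, up to logarithmic factors. The nearly optimal tours use almost the same edges, but any two of them agree in direction either on almost all these edges or on about half of them, and exponentially many are pairwise of the second kind. As a consequence, algorithms of low sensitivity, which include local algorithms and normalised polynomials of degree $o(N)$, cannot approximate the optimum within a factor $1+(1-\lambda)^2$.
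\end{abstract}

\section{Introduction}

In the {\it travelling salesman problem} (TSP) one is given a matrix $(d_{ij})$, $i,j=1,\dots,N$, and looks for the cyclic permutation $\sigma$ with the least value of $\sum_i d_{i\sigma(i)}$. Allowing all permutations gives the {\it assignment problem} (AP). For a symmetric matrix, allowing all permutations without one-cycles and two-cycles gives the {\it 2-factor problem}. The TSP is NP-hard, whereas the two relaxations can be solved in polynomial time.

For the classical random matrices this distinction disappears at large $N$. With independent uniform entries, Karp \cite{Karp} showed that the optimal assignment can be patched into an asymptotically optimal tour, and a recent preprint even gives an exact algorithm with polynomial expected time \cite{Exact}. With symmetric entries the 2-factor plays the role of the assignment \cite{Frieze}. The limiting length is then given by the replica symmetric cavity equations \cite{KM}, as W\"astlund proved \cite{W1,W2}. Numerical searches for a complex landscape in other symmetric ensembles have been negative or inconclusive \cite{SJH}.

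Esteve and Falceto \cite{EF1,EF2} joined the two classical cases through the family
\begin{equation}\label{model}
d_{ij}=R_{ij}+\lambda R_{ji},
\end{equation}
with independent $R_{ij}$. They found that the optimal assignment is close to a tour for $\lambda\le0$ and contains of order $N$ two-cycles for $\lambda>0$. They proposed this transition as a way to understand what makes the TSP difficult. Their findings single out the region $0<\lambda<1$, where neither relaxation applies: the assignment is full of two-cycles, and the 2-factor ignores the direction of travel.

In this paper we show that the upper end of that region contains an obstruction to algorithms. For $\lambda<1$ close to $1$ the nearly optimal tours have the {\it overlap gap property}, which means that the overlap of two of them avoids a whole interval. This property was introduced by Gamarnik and Sudan \cite{GS} to rule out local algorithms, and it also rules out low degree polynomials \cite{GJW,HS}. To our knowledge it has not been established before for a random TSP. We also find the exponent, $3/2$, with which the optimal length leaves its symmetric value.

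The mechanism is as follows. The symmetric problem has about $\exp(E^{2/3}N)$ solutions with excess length $E$ per city, and they differ in a fraction of about $E^{1/3}$ of their edges. The exponent $1/3$ is the one predicted by Aldous and Percus \cite{AP}. When such a solution is changed, the long stretches that are kept are reconnected in a new order, and about half of them are reversed. Thus solutions that are close as graphs are almost orthogonal as directed tours. An antisymmetric perturbation of size $\eps$ gives them almost independent energies, as in Derrida's random energy model \cite{Derrida}. The best of them gains about $\eps E^{1/3}-E$ per city, which is largest for $E$ of order $\eps^{3/2}$.

Section 2 fixes the model and section 3 states the results. Sections 4 and 5 treat the symmetric point, first its optimum and then its nearly optimal solutions. Section 6 deals with their orientations. The theorems are proved in section 7, and section 8 collects some open questions.

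\section{Description of the problem}

Let the $R_{ij}$ be independent with a density $\rho$. We assume throughout that $\rho$ vanishes on the negative axis, that $\rho(x)\to1$ as $x\downarrow0$, and that it has a finite exponential moment. The uniform and exponential densities used in \cite{EF2} qualify. For an edge $e=\{i,j\}$ with $i<j$ put
$$
s_e=\sqrt N\,(R_{ij}+R_{ji}),\qquad U_e=\frac{R_{ij}-R_{ji}}{R_{ij}+R_{ji}},\qquad \eps=\frac{1-\lambda}{1+\lambda}.
$$
We call $s_e$ the {\it length} of $e$ and write $s(F)$ for the total length of an edge set $F$. The abbreviation w.h.p.\ means with probability tending to one as $N\to\infty$, all other parameters being fixed. We use only two properties of the distribution.
\begin{itemize}
\item[(P1)] The lengths are independent and identically distributed. Their density at $t$, multiplied by $N$, tends to $t$ uniformly on bounded subsets of $[0,\infty)$. Moreover $\PP(s_e\le t)\ge ct^2/N$ for $0\le t\le\sqrt N$, and w.h.p.\ all lengths are at most $\sqrt N\log^2N$.
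\item[(P2)] Given the lengths, the $U_e$ are independent, centred and bounded by $1$. Their variance is $1/3+o(1)$, uniformly for bounded $s_e$.
\end{itemize}

A {\it tour} is a directed Hamilton cycle and a {\it circuit} is an undirected one. We identify a tour with the vector $\sigma$ in which $\sigma_e=1$ if it goes from $i$ to $j$, $\sigma_e=-1$ if it goes from $j$ to $i$, and $\sigma_e=0$ otherwise. Its total distance in the matrix (\ref{model}) is $(1+\lambda)/(2\sqrt N)$ times
\begin{equation}\label{cost}
D(\sigma)=\sum_es_e|\sigma_e|+\eps\sum_es_eU_e\sigma_e .
\end{equation}
Let $L_\eps=\min_\sigma D(\sigma)$. Then $L_0$ is the length of the shortest circuit, and it corresponds to the symmetrised matrix $(d_{ij}+d_{ji})/2$. The ratio $L_0/N$ converges to a positive constant (lemma \ref{value}). We define the {\it gain} of a tour, the optimal gain and the {\it overlap} of two tours by
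$$
g(\sigma)=\frac{L_0-D(\sigma)}N,\qquad g_*=\frac{L_0-L_\eps}N,\qquad q(\sigma,\sigma')=\frac1N\sum_e\sigma_e\sigma'_e .
$$
A tour is {\it $\alpha$-good} if $g(\sigma)\ge\alpha g_*$.

An {\it algorithm} is a square integrable function $\cA$ of $s$, $U$ and an independent random seed, with one real coordinate for each edge. Its {\it sensitivity} is
$$
{\rm Sens}(\cA)=\sum_e\EE\,\|\cA(s,U)-\cA(s,U^{(e)})\|^2,
$$
where $U^{(e)}$ is obtained by resampling $U_e$ given $s$, and the seed is kept. The dependence on $s$ is unrestricted, so the algorithm may solve the symmetric problem exactly. Two standard classes have sensitivity $o(N^2)$.

{\it i) Local algorithms.} Here $\cA_e\in[-1,1]$ vanishes outside the graph of edges with length below a constant, and it depends on a neighbourhood of $e$ of bounded radius in that graph. The sensitivity is $O(N)$.

{\it ii) Polynomials of degree $k=o(N)$} in the entries $d_{ij}$, normalised by $\EE\|\cA\|^2=O(N)$. Given $s$ and the seed, let $\cA=\sum_J\cA_J$ be the Efron--Stein decomposition in the variables $U_e$, indexed by sets $J$ of edges. Then
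\begin{equation}\label{ES}
{\rm Sens}(\cA)=2\sum_J|J|\,\EE\|\cA_J\|^2,
\end{equation}
which is $O(kN)$ because $\cA_J=0$ for $|J|>k$.

\section{Results}

\begin{theorem}\label{T1}
There is a constant $C$ such that, for every sufficiently small $\eps>0$, w.h.p.
$$
\eps^{3/2}\log^{-C}(1/\eps)\le g_*\le\eps^{3/2}\log^{C}(1/\eps).
$$
\end{theorem}

In particular, for fixed $\alpha<1$ and small $\eps$, w.h.p.\ every tour within a factor $1+(1-\lambda)^2$ of the optimum is $\alpha$-good. The next two theorems therefore apply to those tours.

\begin{theorem}\label{T2}
Let $1/\sqrt2<\alpha<1$ and $\eta>0$. For every sufficiently small $\eps>0$ the following hold w.h.p.
\begin{itemize}
\item[(a)] The circuits of any two $\alpha$-good tours differ in at most $\eps^{1/2}\log^C(1/\eps)\,N$ edges.
\item[(b)] The overlap of any two $\alpha$-good tours satisfies $|q|\le\eta$ or $q\ge2\alpha^2-1-\eta$.
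\item[(c)] There are at least $\exp(\eps^2N)$ tours that are $\alpha$-good and have pairwise overlaps $|q|\le\eta$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{T3}
Let $1/\sqrt2<\alpha<1$ and $\kappa=(2\alpha^2-1)^2/40$. For every sufficiently small $\eps>0$ and every sequence of algorithms with ${\rm Sens}(\cA)=o(N^2)$, w.h.p.\ there is no $\alpha$-good tour $\sigma$ with $\|\cA-\sigma\|^2\le\kappa N$.
\end{theorem}

The tolerance $\kappa N$ allows the output to be followed by an arbitrary rounding or patching step that alters a small fraction of it. Theorem \ref{T3} concerns this class of algorithms only. It is not a lower bound for all polynomial time algorithms, and an overlap gap alone does not imply one \cite{LS}.

\section{Solution of the model for $\lambda=1$}

Sections 4 to 6 involve only the lengths. We fix a small $E>0$ and put
$$
K=\log(1/E),\qquad \cS_E=\{\mbox{circuits }\pi:\ s(\pi)\le L_0+EN\}.
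$$
We take a cutoff $\theta$ large in terms of $E$, then an even integer $r$ large in terms of both, and finally let $N\to\infty$. The positive constants $c,C$ may change from line to line, but they do not depend on $E,\theta,r$. We write $a\lesssim b$ for $a\le K^Cb$.

This section adapts known methods. The passage to a Poisson tree is due to Aldous \cite{Aldous}. The truncated recursion and its exploration from the root are due to W\"astlund \cite{W2}, and the double counting that gives uniqueness follows Salez \cite{Salez}. We include proofs because we need estimates uniform in $\theta$.

\medskip
{\it i) The cavity equations.} Define messages by $X^0_{v\to w}=\theta$ and
\begin{equation}\label{rec}
X^{j+1}_{v\to w}=\min\Big\{\theta,\ \mathop{\rm min_2}_{w'\ne v,w}\big(s_{vw'}-X^j_{w'\to v}\big)\Big\},
\end{equation}
where $\min_2$ is the second smallest term. They lie in $[-\theta,\theta]$, so only the graph $G$ of edges of length at most $2\theta$ contributes. By (P1), $G$ converges locally in probability to the Galton--Watson tree $\TT$ in which the lengths from a vertex to its children form a Poisson process of intensity $t\,dt$ on $[0,2\theta]$. The law of a neighbourhood, including its lengths, converges in total variation.

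\begin{lemma}\label{tree}
On $\TT$ the messages converge almost surely. Let $X$ be the limiting message from the root to an imagined parent, and let $\Lambda(y)=\frac12\EE(y+X)_+^2$. Then $\Lambda'^2\le2\Lambda$, $\Lambda'(-5)\ge c$, and
$$
c(1+y)^2\le\Lambda(y)\le C(1+y)^2\qquad(0\le y\le\theta).
$$
\end{lemma}

\begin{proof}
The recursion reverses order. Hence the even iterates decrease to a limit $\overline X$, the odd ones increase to a limit $\underline X\le\overline X$, and (\ref{rec}) exchanges the two limits. At the root $v$, count the neighbours $w$ with $s_{vw}<\overline X_{v\to w}+\underline X_{w\to v}$. These are the neighbours for which $s_{vw}-\underline X_{w\to v}$ is below $\theta$ and among the two smallest. Their number is the minimum of $2$ and a Poisson variable of mean $\frac12\EE(\theta+\underline X)^2$.

By the Mecke formula its expectation also equals $\frac12\EE(\overline X+\underline X')_+^2$, with independent terms. This expression is unchanged when the two limits are exchanged. So $\EE(\theta+\underline X)^2=\EE(\theta+\overline X)^2$, and $\underline X=\overline X$ almost surely.

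Below $\theta$, the numbers $s_{vw}-X_{w\to v}$ form a Poisson process of intensity $\Lambda'(y)=\EE(y+X)_+$. Thus $\PP(X>y)=\psi(\Lambda(y))$ for $y<\theta$, where $\psi(t)=(1+t)\ee^{-t}$. We have $\Lambda(\theta)>1$, since otherwise $\PP(X=\theta)\ge2/\ee$ and $\Lambda(\theta)\ge4\theta^2/\ee$. Choose $y_0$ with $\Lambda(y_0)=1$. Then $\PP(X>y_0)=2/\ee$, so $\Lambda(y)\ge(y+y_0)_+^2/\ee$. This gives $y_0\le1$ and $\PP(X+y_0>t)\le\psi(t^2/\ee)$ for $t\ge0$.

The variable $(X+y_0)_+$ has second moment $2$ and bounded fourth moment, so $\PP(X>-y_0)\ge c$. If $y_0<0$, this implies both $\Lambda(-y_0)\ge2cy_0^2$ and $\psi(\Lambda(-y_0))\ge c$. Hence $|y_0|\le C$, and the upper bound on $\Lambda$ follows. That bound gives $\PP(X>6)\ge c$, which gives the two lower bounds. The inequality $\Lambda'^2\le2\Lambda$ is Cauchy--Schwarz.
\end{proof}

{\it ii) Exploration of the tree.} Call $s_{vw}-X_{w\to v}$ the {\it value} of the edge $vw$ at $v$, and call
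$$
\mu_{vw}=s_{vw}-X_{v\to w}-X_{w\to v}
$$
its {\it margin}. Let $z_1\le z_2\le\cdots$ be the values of the edges from a vertex to its children, truncated at $\theta$ and completed by copies of $\theta$. The message to the parent is $X=z_2$. Given these values, the subtrees of the children are independent. A child of value $y<\theta$ has the law $\PP_y$, which is the law of $\TT$ tilted by $(y+X)_+/\Lambda'(y)$.

The tilt depends only on $z_2$. We can therefore explore downwards, revealing at each vertex the values of its children. When we reach a vertex, the margin $\mu$ of the edge to its parent is already known, and the value of that edge at the new vertex is $X+\mu$. We record two facts that hold under every $\PP_y$.
\begin{itemize}
\item The variable $X$ is stochastically larger than under $\PP$, since the tilt is increasing.
\item Given $X=x<\theta$, the variable $z_1$ has density $\Lambda'/\Lambda(x)$ below $x$, and $z_3,z_4,\dots$ form a Poisson process of intensity $\Lambda'$ on $(x,\theta)$.
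\end{itemize}

\begin{lemma}\label{step}
Under every $\PP_y$, for all real $t$ and $0<\delta\le1$:
\begin{itemize}
\item[(a)] the probability that $X<\theta$ and $|z_1-X-t|\le\delta$ is at most $C\delta$;
\item[(b)] the expected number of $j\ge3$ with $z_j\le K+1$ and $|z_j-X-t|\le\delta$ is at most $CK\delta$;
\item[(c)] each of the events $\{X>K\mbox{ or }z_3-z_2\le\delta\}$ and $\{X>K\mbox{ or }z_2-z_1\le\delta\}$ has probability at least $c\delta/K^2$.
\end{itemize}
\end{lemma}

\begin{proof}
The conditional density of $z_1$ is at most $\Lambda'(x)/\Lambda(x)\le\sqrt{2/\Lambda(x)}$. This bound decreases in $x$, so its mean under $\PP_y$ is at most its mean under $\PP$. Under $\PP$, $\Lambda(X)$ is a Gamma$(2)$ variable truncated at $\Lambda(\theta)>1$. This gives (a). Part (b) follows from $\Lambda'(K+1)\le CK$. For (c), note that $\PP_y(X\ge0)\ge c$. Given $X\in[0,K]$, the two events have probabilities at least $1-\ee^{-\delta\Lambda'(0)}$ and $\delta\Lambda'(-1)/\Lambda(K)$.
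\end{proof}

The chain of second children from any vertex almost surely ends at a vertex with $X=\theta$, because $\PP_y(X=\theta)\ge\PP(X=\theta)>0$. Almost surely no two edges at a vertex have the same value, and none has value $\theta$. For large $j$ the recursion therefore follows the same chain, so every message on $\TT$ is eventually {\it equal} to its limit.

In the finite graph we use the messages $X=X^r$ to define values and margins. By the last paragraph, the fraction of vertices with a given local property of lengths and messages is w.h.p.\ as close as we wish to its probability on $\TT$, once $r$ is large. The same holds for averages of local quantities bounded by a constant or by the degree. We use this transfer without further comment.

\medskip
{\it iii) The excess length.} At a vertex $v$, list the values $y_v(w)$ of all its edges together with three dummy entries equal to $\theta$. Sort them as $y_1\le y_2\le\cdots$. This defines the {\it rank} of an edge at $v$. Then $X^{r+1}_{v\to w}$ equals $y_3$ if $vw$ has rank $1$ or $2$, and $y_2$ otherwise.

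Call $v$ {\it settled} if $X^{r+1}_{v\to w}=X^r_{v\to w}$ for all $w$. The fraction of unsettled vertices tends to zero as $r$ grows. At a settled vertex
\begin{equation}\label{margin}
\mu_{vw}=y_v(w)-y_3\quad\mbox{(ranks 1, 2)},\qquad \mu_{vw}=y_v(w)-y_2\quad\mbox{(other ranks)}.
\end{equation}
By lemma \ref{tree}, $\PP(y_3>t)\le C\ee^{-ct^2}$ on $\TT$. Hence w.h.p.
\begin{equation}\label{tail}
\#\{v:y_3>K\}+\sum_v(y_3-K)_+\le EN .
\end{equation}

Call a vector $(x_e)$ {\it feasible} if $0\le x_e\le1$ and $x(v):=\sum_wx_{vw}\le2$ for all $v$. Let $x_{v,1}$ be its coordinate on the edge of rank 1 at $v$, or zero if that entry is a dummy. Put
$$
\varphi_v(x)=(1-x_{v,1})(y_2-y_1)+\sum_wx_{vw}\,(y_v(w)-y_3)_+\ \ge0 .
$$
Charge $\frac12(y_v(w)+X^{r+1}_{v\to w})$ to the end $v$ of the edge $vw$. The two charges add up to $s_{vw}$ when both ends are settled. Relative to $\frac12(y_2+y_3)$, the charge is $-\frac12(y_2-y_1)$ for rank 1 and $\frac12(y_v(w)-y_3)_+$ for the other ranks. Summing, we find that w.h.p.\ every feasible $x$ satisfies
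\begin{equation}\label{identity}
\Big|\sum_es_ex_e+\sum_v(2-x(v))\frac{y_2+y_3}2-B-\frac12\sum_v\varphi_v(x)\Big|\le\frac{EN}8,
\qquad B=\sum_v\Big(\frac{y_1+y_2}2+y_3\Big).
\end{equation}
Indeed, each unsettled vertex contributes an error of at most $2\theta$.

Let $F_0$ be the set of edges that have rank 1 or 2 at both ends, and let
\begin{equation}\label{LP}
V=\min_{x\ {\rm feasible}}\Big\{\sum_es_ex_e+\theta\sum_v(2-x(v))\Big\}.
\end{equation}

\begin{lemma}\label{value}
W.h.p.\ there is a circuit $\pi_0$ with $|\pi_0\triangle F_0|\le EN$, and
$$
B-EN/2\le V\le L_0,\qquad \max\{s(F_0),s(\pi_0)\}\le B+EN/2 .
$$
Moreover $L_0/N$ converges in probability to a constant $\beta>0$, which is the same for all lengths satisfying (P1).
\end{lemma}

\begin{proof}
The lower bound on $V$ follows from (\ref{identity}) and $y_3\le\theta$. On $\TT$, by (\ref{margin}), an edge has rank at most 2 at one end exactly when it does at the other. So there $\varphi_v(F_0)=0$, and a vertex of degree less than two has $y_2=y_3=\theta$. It follows that $s(F_0)\le B+EN/4$ for large $r$.

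The graph $F_0$ has $o(N)$ cycles, because $G$ has few short ones. Opening them leaves at most $\gamma N$ paths, counting isolated vertices, where $\gamma$ is as small as we wish for large $\theta$ and $r$. By (P1) and a union bound, w.h.p.\ any two disjoint sets of $k\ge\log^2N$ vertices are joined by an edge of length at most $C\sqrt{(N/k)\log(\ee N/k)}$. Joining the paths one at a time therefore produces a circuit at an extra cost $CN\sqrt{\gamma\log(\ee/\gamma)}+o(N)\le EN/4$.

Finally, $B/N$ converges to a number that depends only on $\theta$ and $r$. Since $E$ is arbitrary, $L_0/N$ converges. The limit is positive because only $(1/4+o(1))N$ edges are shorter than $1$.
\end{proof}

\section{Nearly optimal circuits}

A {\it near-circuit} is a graph with degrees at most 2, at least $(1-8E)N$ edges and length at most $L_0+4EN$. The elements of $\cS_E$ and the graph $F_0$ are near-circuits. An edge of $G$ is {\it weak} if $|\mu_e|\le K^6E^{1/4}$.

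\begin{proposition}\label{geometry}
W.h.p.\ the following hold for all near-circuits $F,F'$.
\begin{itemize}
\item[(a)] The edges of $F$ longer than $3K$ have total length $\lesssim EN$.
\item[(b)] $|F\triangle F'|\lesssim E^{1/3}N$, and the number of edges of $F\triangle F'$ that are not weak is $\lesssim E^{1/2}N$.
\item[(c)] There are at most $\exp(K^CE^{2/3}N)$ near-circuits. At most $\exp(K^CE^{7/10}N)$ of them differ from $F$ in at most $E^{2/5}N$ edges.
\item[(d)] $\log|\cS_E|\gtrsim E^{2/3}N$.
\end{itemize}
\end{proposition}

By (\ref{identity}), a vertex pays nothing for using ranks $\{1,2\}$ or $\{1,3\}$. The difference of two near-circuits should therefore consist of long paths that run through ranks 2 and 3. The next lemma makes this precise. Fix $\delta\in\{E^{1/3},E^{3/10},E^{1/4}\}$ and put
$$
m=K^6\delta,\qquad n=\lfloor K^{-2}\delta^{-1}\rfloor .
$$
A path is {\it admissible} if each of its vertices is settled, has $y_3\le K$, and gives values in $[y_2-\delta,y_3+\delta]$ to the edges of the path that meet it. An inner vertex is a {\it bend} unless those two edges have ranks 2 and 3.

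\begin{lemma}\label{paths}
W.h.p.\ there is a set of at most $EN$ vertices with the following property. An admissible path that avoids the set and has at most $n$ edges has fewer than $2K^2$ bends. If it has exactly $n$ edges, all of them satisfy $|\mu_e|\le m$.
\end{lemma}

\begin{proof}
We explore the admissible paths that start at the root of $\TT$. The expected number of possible first edges is at most $\Lambda(K+1)\le CK^2$. Call a later step a {\it turn} if it does not go to the second child. If a vertex is not a turn in either direction of travel, each of its two edges is second when the other is removed, so their ranks are 2 and 3. Thus every bend is a turn in at least one direction.

Suppose we reach a vertex along an edge of margin $\mu$, whose value there is $Y=X+\mu$, and that the path is admissible at this vertex. If $\mu>0$, then $y_2=X$ and $y_3\le Y\le y_3+\delta$. If $\mu<0$, then $y_3=X$ and $y_2-\delta\le Y\le y_2$. In both cases the next edge has a value within $\delta$ of $X$ or of $X+\mu$. By lemma \ref{step}(a,b), the conditional expected number of possible turns is at most $CK\delta$.

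Give each path the weight $2^{\rm turns}$. The expected total weight grows by a factor at most $1+CK\delta$ per step, and $(1+CK\delta)^n\le2$. So the probability that the root starts an admissible path with at most $n$ edges and at least $K^2$ turns is at most $CnK^22^{-K^2}$.

Next count the admissible paths on which every edge has $|\mu_e|\ge m/2$. Such a path cannot pass through the current vertex if $X>K$. The same is true if $\mu>0$ and $z_3-z_2\le m/4$, for then $Y>y_3+\delta$. It is also true if $\mu<0$ and $z_2-z_1\le m/4$, for then $Y<y_2-\delta$. By lemma \ref{step}, the conditional expected number of continuations is at most
$$
1-cm/K^2+CK\delta\le1-cK^4\delta .
$$
So the root starts such a path with $n$ edges with probability at most $CK^2\ee^{-cK^2}$.

Both probabilities are below $E/4$, and we take the set of vertices that start a path of either kind. The first assertion follows. By (\ref{margin}), along an admissible path $|\mu_e|$ changes only at bends, and by at most $\delta$ at each. Since $2K^2\delta\le m/2$, the second assertion follows too.
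\end{proof}

\begin{proof}[Proof of proposition \ref{geometry}]
(a) A near-circuit has $\sum_v(2-\deg v)\le16EN$. Hence (\ref{tail}), (\ref{identity}) and lemma \ref{value} give
\begin{equation}\label{budget}
\sum_v\varphi_v(F)\lesssim EN .
\end{equation}
An edge $vw$ of $F$ has $s_{vw}\le y_3(v)+\varphi_v(F)+X_{w\to v}$. The last term is at most $y_3(w)$ if $w$ is settled, and at most $\theta$ otherwise. Thus $\sum_{e\in F}(s_e-2K)_+\lesssim EN$, which proves (a).

(b) Let $\Delta=F\triangle F'$. Let $Z$ consist of the set in lemma \ref{paths} and of all vertices that
\begin{itemize}
\item are unsettled, have $y_3>K$, or lie on a cycle of $G$ with at most $n$ edges; or
\item have degree less than 2, or $\varphi_v>\delta$, in $F$ or in $F'$.
\end{itemize}
By (\ref{budget}), $|Z|\lesssim EN/\delta$. A vertex outside $Z$ has even degree in $\Delta$, and its edges in $\Delta$ have values in $[y_2-\delta,y_3+\delta]$. Pair these edges arbitrarily at each such vertex, and delete the edges that meet $Z$, of which there are at most $4|Z|$. What remains splits into at most $2|Z|$ open trails and some closed trails, the latter with more than $n$ edges each. Any $n$ or fewer consecutive edges of a trail form an admissible path that avoids $Z$.

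By lemma \ref{paths}, all but $C(n+1)|Z|\lesssim EN/\delta^2$ edges of $\Delta$ belong to $G$ and have $|\mu_e|\le m$. With $\delta=E^{1/4}$ this is the second claim in (b). The expected number of edges at the root of $\TT$ with $|\mu_e|\le m$ is at most $2m\,\EE(X+X'+m)_+\le Cm$, where $X'$ is an independent copy of $X$. With $\delta=E^{1/3}$ we get the first claim.

(c) Call a vertex a {\it junction} if it meets $\Delta$ and its edges in $\Delta$ are not exactly those of ranks 2 and 3. Cut the trails into at most $2|\Delta|/n+2|Z|$ blocks of at most $n$ edges. A junction is in $Z$, or is joined to $Z$ by an edge of $\Delta$, or is an end or a bend of a block. So the number of junctions is
\begin{equation}\label{junctions}
\lesssim\delta|\Delta|+EN/\delta .
\end{equation}
With $\delta=E^{1/3}$ this is $\lesssim E^{2/3}N$. If $|\Delta|\le E^{2/5}N$, the choice $\delta=E^{3/10}$ gives $\lesssim E^{7/10}N$.

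Given the junctions and their edges in $\Delta$, we recover every component of $\Delta$ that contains a junction by following ranks 2 and 3. The other components belong to a fixed family of disjoint cycles of $G$, which has $o(N)$ members.

It remains to count the data, given a bound $J\ge EN$ on the number of junctions. There are at most $CK^2N$ edges of length at most $3K$. So the junctions and their short edges can be chosen in at most $\exp(CKJ)$ ways. The long edges have total length at most $K^CEN$ by (a), so they can be chosen in at most
$$
\ee^{K^CEN}\prod_{s_e>3K}(1+\ee^{-s_e})
$$
ways. The product is w.h.p.\ at most $\ee^{EN}$. Indeed, the density of the lengths at $t$ is at most $Ct/N$ for $t\le c\sqrt N$, so the sum of the independent terms $\ee^{-s_e}{\bf 1}(s_e>3K)$ has mean at most $CK\ee^{-3K}N$. This proves (c).

(d) Let $\xi_e$ be independent uniform signs, and let $L(\tau)$ be the length of the shortest circuit for the lengths $s_e(1+\tau\xi_e)$. After division by
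$$
f(\tau)=\frac{1-\tau^2}{\sqrt{1+\tau^2}}=1-\frac32\tau^2+O(\tau^4)
$$
these lengths satisfy (P1). Hence $L(\tau)/N\to\beta f(\tau)$. Take $\tau^2=E/(5\beta)$ and let $\pi$ attain $L(\tau)$. Evaluating the same circuit at $2\tau$ and at $0$ gives, w.h.p.,
$$
s(\pi)\le2L(\tau)-L(2\tau)\le L_0+EN,\qquad
-\sum_{e\in\pi}s_e\xi_e\ge\frac{L_0-L(\tau)}\tau\ge c\sqrt E\,N .
$$

On the other hand, the edges of $\pi_0$ of length at most $3K$ contribute $o(N)$ to $\sum s_e\xi_e$. Compare each circuit in $\cS_E$ with $\pi_0$, using (a), (b), Hoeffding's inequality and a union bound. This gives, w.h.p.,
$$
\max_{\pi\in\cS_E}\Big|\sum_{e\in\pi}s_e\xi_e\Big|\lesssim\big(E^{1/3}N\log(N|\cS_E|)\big)^{1/2}+EN .
$$
The two estimates together prove (d).
\end{proof}

\section{Orientation of the circuits}

Put $\zeta=E^{1/100}$ and $\ell=K^2\zeta^{-2}$. Besides $q$ we need the overlap that describes the covariance of the second term in (\ref{cost}):
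$$
Q(\sigma,\sigma')=\frac1N\sum_{s_e\le3K}\frac{s_e^2}3\,\sigma_e\sigma'_e,
\qquad
\chi=\frac1N\sum_{e\in F_0,\ s_e\le3K}\frac{s_e^2}3 .
$$
W.h.p.\ $c\le\chi\le3K^2$, since most edges of $F_0$ have length between $1$ and $3K$.

\begin{proposition}\label{orient}
W.h.p., for all tours $\sigma,\sigma'$ whose circuits $\pi,\pi'$ belong to $\cS_E$:
\begin{itemize}
\item[(a)] $|Q(\sigma,\sigma')-\chi\,q(\sigma,\sigma')|\lesssim\zeta$;
\item[(b)] if $|\pi\triangle\pi'|\ge E^{2/5}N$, then $|q(\sigma,\sigma')|\le C\zeta$.
\end{itemize}
\end{proposition}

At $\lambda=0$ a symmetry of the matrix makes all assignments equally likely, and questions about their cycles become counting problems \cite{EF2}. We shall find a remnant of that symmetry at $\lambda=1$. There is a set of edges, almost all used by every nearly optimal circuit, whose ends are paired uniformly at random.

\medskip
{\it i) Switches.} By linear programming duality, $V$ is the maximum of the concave function
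$$
\Psi(u)=2\sum_vu_v-\sum_{vw\in G}(u_v+u_w-s_{vw})_+
$$
over vectors with all $u_v\le\theta$. The maximisers form a compact convex set. Let $A$ be the set of vertices at which every maximiser has $u_v\ge1$. A {\it switch} is an edge of length at most $\zeta$ with both ends in $A$. Let $W$ be the set of switches, so that w.h.p.\ $|W|\le\zeta^2N$. Cutting a switch in the middle produces two {\it stubs}.

\begin{lemma}\label{switch}
(a) Every vertex with $y_2\ge1$ belongs to $A$.

(b) W.h.p.\ every circuit in $\cS_E$ contains all but at most $2EN$ switches.

(c) Pairing the stubs in any other way, into edges of length at most $\zeta$, changes neither $A$ nor $V$. Loops and multiple edges are allowed here.
\end{lemma}

\begin{proof}
(a) Let $u$ be a maximiser and $x$ a minimiser in (\ref{LP}). Complementary slackness gives $u_v+u_w\ge s_{vw}$ if $x_{vw}>0$, $u_v+u_w\le s_{vw}$ if $x_{vw}<1$, and $u_v=\theta$ if $x(v)<2$. We claim that
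$$
x_{vw}>0\ \Rightarrow\ u_v\le X^j_{v\to w}\quad(j\mbox{ even}),\qquad
x_{vw}<1\ \Rightarrow\ u_v\ge X^j_{v\to w}\quad(j\mbox{ odd}).
$$
This is clear for $j=0$. Let $j$ be odd and $x_{vw}<1$. Either $u_v=\theta$, or two other neighbours $w'$ have $x_{vw'}>0$, and hence $u_v\ge s_{vw'}-X^{j-1}_{w'\to v}$. Now let $j$ be even and $x_{vw}>0$. All other neighbours $w'$ but at most one have $x_{vw'}<1$, and hence $u_v\le s_{vw'}-X^{j-1}_{w'\to v}$. The claim follows by induction.

Since $r$ is even, either $u_v=\theta$ or two neighbours satisfy $u_v\ge y_v(w)$. Thus $u_v\ge y_2$.

(b) We have $2EN\ge s(\pi)-\Psi(u)\ge\sum_{vw\notin\pi}(u_v+u_w-s_{vw})_+\ge|W\setminus\pi|$.

(c) The new function $\Psi'$ equals $\Psi$ on the open set where $u_v>1/2$ for all $v\in A$, since there the switches contribute only through their degrees and a sum of lengths. (If the lengths change, the two functions differ by a constant; we keep the list of lengths fixed.) The maximisers of $\Psi$ are therefore local, hence global, maximisers of $\Psi'$. They form a compact and relatively open subset of the convex set of maximisers of $\Psi'$, so they are all of it.
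\end{proof}

In (c), and below, a new pairing is always understood to reuse the same list of lengths.

A {\it piece} is a path of $F_0\setminus W$, possibly a single vertex, which is continued in $F_0$ by a switch at each end. It is {\it regular} if it has at most $\ell$ vertices and at most one weak edge.

\begin{lemma}\label{pieces}
W.h.p.\ the number of vertices that lie in no regular piece is $\lesssim E^{0.44}N$.
\end{lemma}

\begin{proof}
On $\TT$, leave the root along one of its edges in $F_0$ and follow $F_0$. Stop on reaching a vertex with $X=\theta$. Until then the walk always moves to the first child, and by (\ref{margin}) the margin of the new edge is $z_1-z_2$.

Consider four consecutive vertices $v_0,\dots,v_3$ of the walk and the conditions
\begin{gather*}
z_1(v_0)\ge0;\qquad z_1(v_1),z_2(v_1)\in[0,1];\qquad z_1(v_2)\in[-4,-3],\quad z_2(v_2)\in[3,4];\\
z_1(v_3)\ge2,\qquad z_1(v_2)+z_2(v_3)\le\zeta .
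\end{gather*}
Whatever the past, the walk stops at $v_0$ or the first condition holds with probability at least $\PP(X\ge1)(1-\Lambda(0)/\Lambda(1))\ge c$. Under $\PP_y$ the density of $(z_1,z_2)$ on $z_1<z_2<\theta$ is
$$
(y+z_2)_+\,\Lambda'(z_1)\Lambda'(z_2)\,\ee^{-\Lambda(z_2)}/\Lambda'(y).
$$
By lemma \ref{tree}, the conditions at $v_1$, $v_2$ and $v_3$ then have successive probabilities at least $c$, $c$ and $c\zeta^2$.

When all the conditions hold, $v_2v_3$ has length at most $\zeta$. The value of $v_1v_2$ at $v_2$ is $z_2(v_2)+z_1(v_1)-z_2(v_1)\ge2$, so $y_2(v_2)\ge2$. Also $y_2(v_3)\ge z_1(v_3)\ge2$. In the finite graph an edge with these properties is a switch, by lemma \ref{switch}(a). The probability of making $\ell/3$ steps without stopping or meeting such an edge is at most $\ee^{-cK^2}$. For large $\theta$, at most $EN$ vertices are within $\ell$ steps along $F_0$ of a vertex with $y_3=\theta$. So all but $O(EN)$ vertices lie in pieces with at most $\ell$ vertices on which the walk never stops.

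By lemma \ref{step}(a), the probability that two of the $\ell$ edges after the first are weak is at most $(C\ell K^6E^{1/4})^2$. Apply this to the walks that enter a piece through its end switches. The pieces just described that have two weak edges contain $\lesssim\ell^3E^{1/2}N\lesssim E^{0.44}N$ vertices.
\end{proof}

{\it ii) Frames.} We need a description of the circuits that does not refer to the pairing of the stubs. A {\it frame} is a set of stubs and of edges of $G\setminus W$, with at most two elements at each vertex, such that
\begin{itemize}
\item it omits at most $4EN$ stubs;
\item it has at least $N-|W|-4EN$ edges, of total length at most $V-s(W)+4EN$.
\end{itemize}
Every $\pi\in\cS_E$ gives a frame when we cut its switches and discard its edges longer than $2\theta$. This follows from lemmas \ref{value} and \ref{switch}(b) and from proposition \ref{geometry}(a), by which at most $EN$ edges are discarded when $\theta$ is large.

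Conversely, the edges of a frame, together with the switches that have both stubs in it, form a near-circuit. This near-circuit and the omitted stubs determine the frame. So w.h.p.
\begin{equation}\label{frames}
\mbox{there are at most }\exp(K^CE^{2/3}N)\mbox{ frames}.
\end{equation}

A frame defines a partial matching $M$ of the stubs, which pairs two stubs when they are the ends of one of its paths. The degree deficiencies of a frame add up to at most $12EN$, so at most $16EN$ stubs are unmatched.

Consider two frames with matchings $M,M'$. Call a pair that belongs to both matchings, and its two stubs, {\it passive}. Call all other stubs {\it active}. Let $n_0$ and $n_1$ be the numbers of passive and active stubs. A passive pair is {\it plain} if it is joined by the same path in both frames and that path has at most $\ell$ vertices.

\begin{lemma}\label{active}
W.h.p., for the frames of any $\pi,\pi'\in\cS_E$, the paths of the plain pairs contain all but at most $\zeta N$ edges of $\pi$. If $|\pi\triangle\pi'|\ge E^{2/5}N$, then $\min(n_0,n_1)\ge E^{1/2}N$.
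\end{lemma}

\begin{proof}
A regular piece that meets no edge of $\pi\triangle F_0$ or $\pi'\triangle F_0$ is the path of a plain pair. By proposition \ref{geometry}(b) and lemma \ref{pieces}, the number of edges of $\pi$ outside such pieces is $\lesssim(\ell E^{1/3}+E^{0.44}+\zeta^2)N$. This proves the first claim and gives $n_0\ge N/\ell\ge E^{1/2}N$.

Call a regular piece {\it intact} if both circuits contain its two end switches and all its edges that are not weak. Call a vertex {\it exceptional} if it lies in no intact piece, or meets a switch outside $F_0$, or meets an edge of $\pi\cup\pi'$ outside $G$. The number of exceptional vertices is $\lesssim E^{0.44}N$. This follows from lemma \ref{pieces}, proposition \ref{geometry}(a,b), and lemma \ref{switch}(b) applied to $\pi$, $\pi'$ and $\pi_0$.

Let $v$ meet $\pi\triangle\pi'$, and suppose that neither $v$ nor any of its neighbours in $\pi\cup\pi'$ is exceptional. Then $v$ is an end of the weak edge of its piece. Going away from that edge along the piece, both circuits lead from $v$ to the same stub, which we call $h(v)$. The map $h$ is injective on the ends of the weak edges of intact pieces.

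Let $vw$ and $vw'$ be the remaining edges at $v$ in $\pi$ and $\pi'$, so that $w\ne w'$. Then $w$ and $w'$ are also ends of weak edges, and the circuits continue from them to $h(w)$ and $h(w')$. So $M$ pairs $h(v)$ with $h(w)$, while $M'$ pairs it with $h(w')$. Thus $h(v)$ is active, and
$$
n_1\ge|\pi\triangle\pi'|/2-K^CE^{0.44}N\ge E^{1/2}N.\qedhere
$$
\end{proof}

{\it iii) Counting orientations.}

\begin{proof}[Proof of proposition \ref{orient}]
Let $p_0=\PP(s_e\le2\theta)$. Consider the multigraph in which each pair of vertices receives a Poisson number of edges with mean $p_0/(1-p_0)$, and each vertex a Poisson number of loops with half that mean. The lengths are independent, with the law of $s_e$ given $s_e\le2\theta$. This multigraph is simple with probability bounded below as $N\to\infty$, and conditioned on that event it has the law of $G$. It is therefore enough to bound probabilities in the multigraph.

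Fix a vertex set and consider the edges of length at most $\zeta$ inside it. Given all other edges, and given the degrees and the list of lengths of these edges, their randomly labelled stubs are paired uniformly. By lemma \ref{switch}(c), the event that the set equals $A$ does not depend on the pairing. So we may condition on $A$, on $G\setminus W$ with its lengths, on the stubs and on the list of lengths in $W$, and the pairing remains uniform. These data determine the family of frames. We assume that it satisfies (\ref{frames}).

Fix two frames, and let $n_*=n_0+n_1\le3N$ be the number of stubs. A {\it signing} is a pair of functions $o,o'$ from the stubs to $\{\pm1\}$, where $o$ has opposite signs on each pair of $M$ and $o'$ on each pair of $M'$. There are at most $2^{n_*+16EN}$ signings. A signing is {\it consistent} if both functions also have opposite signs on the two stubs of every switch. Two tours give a consistent signing of their frames: we record whether the tour leaves or enters a vertex through the stub, and orient unused switches arbitrarily.

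Let $t$, $t_0$ and $t_1$ be the averages of $oo'$ over all stubs, over the passive ones and over the active ones. Empty averages are zero. Put
$$
I(t)=\tfrac12(1+t)\log(1+t)+\tfrac12(1-t)\log(1-t).
$$
A consistent pairing joins the stubs marked $(+,+)$ to those marked $(-,-)$, and those marked $(+,-)$ to those marked $(-,+)$. With $a_\pm=n_*(1\pm t)/4$, a given signing is therefore consistent with probability zero or
$$
\frac{a_+!\,a_-!}{(n_*-1)!!}\le(n_*+1)^2\,2^{-n_*}\,\ee^{n_*I(t)/2}.
$$
Let ${\bf P}$ and ${\bf E}$ refer to a uniformly chosen signing. The expected number of consistent signings in a set $\mathcal L$ is then at most
\begin{equation}\label{first}
(n_*+1)^2\,2^{16EN}\;{\bf E}\big[\ee^{n_*I(t)/2};\,\mathcal L\big].
\end{equation}

Under ${\bf P}$, the product $oo'$ is constant on each passive pair. These $n_0/2$ signs are uniform and independent of each other and of the active ones. So each value of $t_0$ has probability at most $\ee^{-n_0I(t_0)/2}$.

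On the active stubs, $M\cup M'$ consists of paths and of cycles with at least four stubs. The products $oo'$ are independent and uniform on any set of active stubs that contains no whole cycle. Colour the active stubs with four colours so that every cycle has all four. H\"older's inequality, applied to the four sums obtained by omitting one colour, gives
$$
{\bf E}\,\ee^{b\,n_1t_1}\le\cosh(4b/3)^{3n_1/4}\qquad(b\in\mathbb R).
$$
So each value of $t_1$ has probability at most $\ee^{-3n_1I(t_1)/4}$. Since $I''\ge1$,
$$
n_*I(t)\le n_0I(t_0)+n_1I(t_1)-\frac{n_0n_1}{2n_*}(t_0-t_1)^2 .
$$
Therefore a given value of $(t_0,t_1)$ contributes to ${\bf E}\,\ee^{n_*I(t)/2}$ at most
\begin{equation}\label{decay}
\exp\Big(-\frac{n_1}8t_1^2-\frac{n_0n_1}{4n_*}(t_0-t_1)^2\Big)\le\exp\Big(-\frac{\min(n_0,n_1)}{16}\,t_0^2\Big).
\end{equation}

Give every edge the weight $1$, or give every edge the weight $\frac13s_e^2{\bf 1}(s_e\le3K)$. For a passive pair $P$, let $w_P\le3K^2\ell$ be the weight of its path if $P$ is plain, and zero otherwise. Given $(t_0,t_1)$, the signs $oo'(P)$ are arranged uniformly among the passive pairs. By Hoeffding's inequality for sampling without replacement \cite{Hoeffding}, the estimate
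\begin{equation}\label{spread}
\Big|\sum_Poo'(P)\,w_P-t_0\sum_Pw_P\Big|\le\zeta N
\end{equation}
fails with conditional probability at most $2\exp(-K^{-C}\zeta^6N)$.

Now sum (\ref{first}) over the values of $(t_0,t_1)$ and over all pairs of frames. Both $\zeta^6=E^{0.06}$ and $\zeta^2E^{1/2}=E^{0.52}$ exceed $E^{2/3}$ by a power of $1/E$. By (\ref{frames}) and (\ref{decay}), w.h.p.\ every consistent signing of every pair of frames satisfies (\ref{spread}) for both weights, and has $|t_0|\le\zeta$ whenever $\min(n_0,n_1)\ge E^{1/2}N$.

Apply this in $G$ to the signing given by $\sigma$ and $\sigma'$. Along the path of a plain pair, $\sigma_e\sigma'_e=oo'(P)$. Lemma \ref{active}, proposition \ref{geometry}(b) and (\ref{spread}) then give
$$
q(\sigma,\sigma')=t_0+O(\zeta),\qquad Q(\sigma,\sigma')=\chi t_0+O(K^2\zeta).
$$
This proves (a), and the second part of lemma \ref{active} proves (b).
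\end{proof}

\section{The nearly symmetric region, $\lambda<1$}

We now fix a small $\eps>0$, condition on the lengths and use the randomness of $U$. Sections 4 to 6 will be applied to finitely many values of $E$, all with $K$ comparable to $\log(1/\eps)$. We call the lengths {\it typical} if the conclusions hold for all these values, which is the case w.h.p.

For $0\le p\le1$, let $U'$ be obtained by keeping each $U_e$ with probability $p$ and resampling it otherwise. Let $g'$ be the gain for $U'$. Put $\omega=\eps^{1/200}$.

\begin{proposition}\label{REM}
There is $E\lesssim\eps^{3/2}$ such that, for typical lengths, there is a number $\Gamma=\Gamma(s)$ with $\eps^{3/2}\lesssim\Gamma\lesssim\eps^{3/2}$ for which the following hold. The conditional probability of failure is at most $\ee^{-c_\eps N}$, with $c_\eps>0$ independent of $p$.
\begin{itemize}
\item[(a)] Every tour with positive gain has its circuit in $\cS_E$.
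\item[(b)] There are at least $\exp(\eps^2N)$ tours with gain at least $(1-\omega)\Gamma$ and pairwise overlaps $|q|\le\omega$.
\item[(c)] If $g(\sigma)>0$, $g'(\sigma')>0$ and $q=q(\sigma,\sigma')$ has $|q|>\omega$, then
$$
\frac{g(\sigma)+g'(\sigma')}2\le\Big(\sqrt{\frac{1+pq}2}+\omega\Big)\Gamma .
$$
\end{itemize}
\end{proposition}

\begin{proof}
Call $t(\sigma)=(s(\pi)-L_0)/N$ the {\it excess} of a tour with circuit $\pi$, and put
$$
H(\sigma)=-\sum_{s_e\le3K}s_eU_e\sigma_e .
$$
If $t(\sigma)\le E$, proposition \ref{geometry}(a) gives
\begin{equation}\label{gain}
\big|g(\sigma)-\eps H(\sigma)/N+t(\sigma)\big|\lesssim\eps E .
\end{equation}

(a) A tour with positive gain has $(1-\eps)s(\pi)\le L_0$, so its excess is at most $3\beta\eps$. For a given $E$, proposition \ref{geometry}(c) and Hoeffding's inequality give $H\lesssim E^{1/3}N$ for all tours of excess at most $E$, except with exponentially small probability. The tours with excess in $(E/2,E]$ then have gain at most $K^C\eps E^{1/3}-E/2$. This is negative for $E\ge E_*:=\eps^{3/2}\log^{C_1}(1/\eps)$, if $C_1$ is large. Using the values $2^jE_*$ up to $6\beta\eps$ proves (a) with $E=E_*$. We keep this value of $E$ from now on.

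Define
\begin{equation}\label{Gamma}
S(t)=\frac1N\log|\cS_t|,\qquad \Gamma=\max_{0\le t\le E}\Big\{\eps\sqrt{2\chi S(t)}-t\Big\}.
\end{equation}
Proposition \ref{geometry}(c) gives $\Gamma\lesssim\eps E^{1/3}\lesssim\eps^{3/2}$. For $t=\eps^{3/2}\log^{-C_2}(1/\eps)$ with $C_2$ large, proposition \ref{geometry}(d) gives $\eps\sqrt{2\chi S(t)}\ge2t$. So $\Gamma\gtrsim\eps^{3/2}\gtrsim\eps E^{1/3}$.

(b) Let $t$ attain the maximum in (\ref{Gamma}), and write $S=S(t)$. Then $E^{2/3}\lesssim S\lesssim E^{2/3}$. By proposition \ref{geometry}(c), a greedy choice produces at least $\exp(SN-K^CE^{7/10}N)$ circuits in $\cS_t$ that differ pairwise in more than $E^{2/5}N$ edges. Orient them arbitrarily. By proposition \ref{orient} their overlaps satisfy $|q|\le C\zeta\le\omega$.

Split them into $\lceil\exp(\eps^2N)\rceil$ groups of nearly equal size. Each group $\mathcal T$ has $(1-\zeta)SN\le\log|\mathcal T|\le SN$. Suppose first that the $U_e$ are replaced by independent Gaussian variables with the same variances. By (P2) and proposition \ref{orient}, distinct tours in $\mathcal T$ have
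$$
\EE(H(\sigma)-H(\sigma'))^2\ge2\chi N(1-K^C\zeta).
$$
The Sudakov--Fernique comparison with independent Gaussian variables gives
\begin{equation}\label{max}
\EE\max_{\mathcal T}H\ge(1-K^C\zeta)\,N\sqrt{2\chi S}.
\end{equation}

We return to the true variables by Lindeberg's method, as in \cite{Chatterjee}. The function $b^{-1}\log\sum_{\mathcal T}\ee^{bH}$ is within $SN/b$ of the maximum. Its third derivative in each of the $O(K^2N)$ variables is $O(b^2K^3)$. With $b=S^{1/3}$, replacing the variables one at a time changes the expected maximum by $\lesssim S^{2/3}N$. Since $S^{1/6}\le\zeta$, (\ref{max}) holds for the true variables too.

Each variable changes the maximum by at most $6K$. By the bounded differences inequality, the maximum falls short of its mean by $\zeta N\sqrt S$ with probability at most $\exp(-K^{-C}\zeta^2SN)$. As $\zeta^2S\gtrsim\eps^{1.03}$, we can take a union bound over the groups. By (\ref{gain}), every group contains a tour with gain at least $\Gamma-K^C\zeta\eps E^{1/3}\ge(1-\omega)\Gamma$.

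(c) By (a) for $U$ and $U'$, and by proposition \ref{orient}(b), both circuits lie in $\cS_E$ and differ in at most $E^{2/5}N$ edges. Let $t$ be the smaller of the two excesses, rounded up to a multiple of $E/\lceil1/\eps\rceil$. By proposition \ref{geometry}(c), the number of such pairs of tours with a given $t$ is at most $\ee^{x-EN}$, where
$$
x=\big(S(t)+K^CE^{7/10}\big)N .
$$
Thus there are hardly more of these pairs than there are single tours.

Let $H'$ be defined from $U'$. The sum $H(\sigma)+H'(\sigma')$ has independent centred terms, one for each edge, bounded by $6K$. By (P2) and proposition \ref{orient}(a), its variance is at most $2\chi N(1+pq+K^C\zeta)$. By Bernstein's inequality it exceeds
$$
\sqrt{4\chi N(1+pq+K^C\zeta)\,x}+4Kx
$$
with probability at most $\ee^{-x}$. Take a union bound over the pairs and over $t$, and use (\ref{gain}). We obtain
$$
\frac{g(\sigma)+g'(\sigma')}2\le\sqrt{\frac{1+pq}2}\;\eps\sqrt{2\chi S(t)}-t+K^C\sqrt\zeta\,\eps E^{1/3}.
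$$
Since $(1+pq)/2\le1$, the first two terms add up to at most $\Gamma\sqrt{(1+pq)/2}$. The last term is at most $\omega\Gamma$, because $\sqrt\zeta\lesssim\eps^{3/400}$.
\end{proof}

\begin{proof}[Proof of theorems \ref{T1} and \ref{T2}]
Part (b) of the proposition, and part (c) with $p=1$ and $\sigma=\sigma'$, give
\begin{equation}\label{formula}
(1-\omega)\Gamma\le g_*\le(1+\omega)\Gamma .
\end{equation}
This proves theorem \ref{T1}. Theorem \ref{T2}(a) follows from propositions \ref{REM}(a) and \ref{geometry}(b). Theorem \ref{T2}(c) follows from proposition \ref{REM}(b) and (\ref{formula}).

Now let $\sigma$ be $\alpha$-good for $U$ and let $\sigma'$ be $\alpha$-good for $U'$. Both gains are at least $\alpha(1-\omega)\Gamma$. For small $\eps$, proposition \ref{REM}(c) gives
\begin{equation}\label{gap}
|q(\sigma,\sigma')|\le\eta\qquad\mbox{or}\qquad p\,q(\sigma,\sigma')\ge2\alpha^2-1-\eta .
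\end{equation}
For typical lengths and each $p$, this holds for all such pairs except with probability at most $2\ee^{-c_\eps N}$. The case $p=1$ is theorem \ref{T2}(b).
\end{proof}

The passage from (\ref{gap}) to algorithms follows the interpolation argument of \cite{GJW}, with the positive correlation idea of Huang and Sellke \cite{HS}.

\begin{proof}[Proof of theorem \ref{T3}]
Take $\eta=(2\alpha^2-1)/4$, so that $3\sqrt\kappa<2\eta$. Say that $\cA$ {\it succeeds} if it is within distance $\sqrt{\kappa N}$ of an $\alpha$-good tour. Suppose that this has probability at least $3\gamma>0$ along a subsequence. By Markov's inequality we can fix typical lengths and a seed for which the conditional probability of success is at least $\gamma$ and the conditional sensitivity is at most $kN$, where $1\le k=o(N)$.

Let $U^0,U^1,\dots,U^T$ be the stationary chain in which each step resamples every coordinate with probability $\tau=\kappa\gamma^2/(2k)$. Choose $T=O(k)$ even and such that $(1-\tau)^T\le\eta$. Call a step {\it favourable} if $\cA$ succeeds at both ends and moves by at most $\sqrt{\kappa N}$.

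The resampling operator is positive semidefinite, so both ends succeed with probability at least $\gamma^2$. By (\ref{ES}), the mean squared displacement in one step is
$$
2\sum_J\big(1-(1-\tau)^{|J|}\big)\EE\|\cA_J\|^2\le\tau kN .
$$
Hence a step is favourable with probability at least $\gamma^2/2$.

The transition kernel restricted to favourable steps is a self-adjoint operator $\mathcal K$. As $T$ is even, Jensen's inequality for its spectral measure shows that all steps are favourable with probability
$$
\langle1,\mathcal K^T1\rangle\ge\langle1,\mathcal K1\rangle^T\ge(\gamma^2/2)^T=\ee^{-o(N)} .
$$
This exceeds $2T\ee^{-c_\eps N}$. So there is a realisation in which all steps are favourable and (\ref{gap}) holds for every pair $(U^0,U^j)$, with $p=(1-\tau)^j$.

Let $\sigma^j$ be an $\alpha$-good tour for $U^j$ within distance $\sqrt{\kappa N}$ of the output, and put $q_j=q(\sigma^0,\sigma^j)$. By Cauchy--Schwarz, $|q_{j+1}-q_j|\le3\sqrt\kappa<2\eta$. We have $q_0=1$, and (\ref{gap}) gives $|q_T|\le\eta$. So some $q_j$ lies in $(\eta,3\eta)$, which contradicts (\ref{gap}).
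\end{proof}

\section{Conclusions and outlook}

The family (\ref{model}) joins two ensembles in which the TSP is easy to approximate, but near its symmetric end it has an overlap gap that stops all algorithms of low sensitivity. Equations (\ref{Gamma}) and (\ref{formula}) express the optimal length there through the entropy of the symmetric problem, by the formula of the random energy model. The reason is that orientation is a global property of a tour, which a small change of the edges renews almost everywhere.

Several questions remain. We expect the logarithms in theorem \ref{T1} to be unnecessary. Our proofs need $\lambda$ close to $1$, and they do not tell us whether the gap persists in the whole interval $0<\lambda<1$, down to the transition found in \cite{EF1}. The constant $1/\sqrt2$ in theorem \ref{T3} comes from considering only pairs of tours, and algorithms of low sensitivity may well achieve a much smaller fraction of the gain. Finally, heuristics that reverse long stretches of a tour in one move need not have low sensitivity, and it would be interesting to know whether they do better.

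\end{document}
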